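# Prior Alignment in Linear Bandits: The Optimal Rate, and Thompson Sampling Without Forced Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian bandit algorithm is rarely given the true prior. For Gaussian linear bandits in dimension $d$, Peleg, Pearl and Meir studied algorithms that begin with $\tau$ random actions. They showed that errors $\varepsilon_m$ in the prior mean and $\varepsilon_s$ in the prior covariance inflate the regret by a factor of at most $1+\tilde O(\varepsilon_m+\tau\varepsilon_s)$. We improve this factor to $1+\tilde O((\varepsilon_m+d\varepsilon_s)/\sqrt\tau)$ and prove a matching lower bound. Our bound is two-sided, and it needs neither a widened covariance nor a monotone action density. We then remove the random actions altogether for Thompson Sampling, which settles for this algorithm a problem they left open. Both results yield guarantees for metalearning the prior.

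## 1 INTRODUCTION

Algorithms such as Thompson Sampling (TS) and Information Directed Sampling (IDS) take a prior as input, and in applications this prior is an estimate. The cost of the estimation error is naturally measured against the same algorithm run with the true prior. Regret bounds for the two runs do not control this cost, because two algorithms with similar upper bounds can have very different regret.

Bastani et al. (2022) introduced *prior alignment* to compare the two runs directly. Both runs begin with $\tau$ random actions, and a change of measure makes their posteriors agree afterwards. Peleg, Pearl and Meir (2022), henceforth PPM, aligned the covariances as well as the means. Their Theorem 1 bounds the excess regret by $\tilde O(\varepsilon_m+\tau\varepsilon_s)$ times the regret under the true prior, up to a small additive term. To our knowledge, it remains the best bound of this kind.

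That bound deteriorates as exploration gets longer, although exploration should wash out the prior. It needs the assumed covariance to dominate the true one, and the action density to be radially monotone or Gaussian. It also says nothing about TS as it is usually run, with $\tau=0$. PPM name the action assumption as a limitation, and they pose the removal of the exploration steps as an open problem.

We prove the following.

- For every algorithm in the class of PPM, the factor is $\tilde O((\varepsilon_m+d\varepsilon_s)/\sqrt\tau)$ (Theorem 1). At their choice $\tau=\tilde\Theta(d)$, both terms improve by $\sqrt d$. The covariance error can have either sign, and the action law needs only a smooth component.
- This rate is optimal in $d,\tau,\varepsilon_m$ and $\varepsilon_s$, up to logarithms (Theorem 2).
- For TS, a multiplicative bound holds with $\tau=0$ in every environment that PPM consider (Theorem 3). Its factor depends only polylogarithmically on the horizon.
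- In metalearning, the relative regret bound of PPM improves by $\sqrt d$ and their number of exploration instances by $d$. When the law of the action sets is known, one can also compete with unmodified TS (Corollary 1).

## 2 PRELIMINARIES AND SETTING

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The ball of radius $a$ about the origin is $B_a$. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 Setting

A parameter $\theta\sim\mathcal N(\mu_*,\Sigma_*)$ is drawn in $\mathbb R^d$, where $\|\mu_*\|\le m$ and $0\prec\underline\lambda I\preceq\Sigma_*\preceq\bar\lambda I$. In round $t\le T$ the learner sees a compact set $\mathcal A_t\subseteq B_a$, picks $A_t\in\mathcal A_t$, and observes $x_t=A_t^\top\theta+\xi_t$. The action sets are i.i.d., the noises are i.i.d. $\mathcal N(0,1)$, and the sets, the noises and $\theta$ are independent. A known noise level $\sigma$ reduces to this case on dividing actions and rewards by $\sigma$.

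A *PPM environment* is one of the following three cases of their Assumption 1.

- **Ball:** $\mathcal A_t=B_a$. Here $f$ denotes the uniform density on $B_a$.
- **Radial:** $\mathcal A_t$ consists of $K$ independent draws from a density $f$ on $B_a$ that is a nonincreasing function of $\|x\|$.
- **Gaussian:** the same, with $f$ a centered Gaussian density restricted to $B_a$.

In each case the covariance of $f$ is at least $\lambda_{\mathcal A}I$. We put $\omega=a^2/\lambda_{\mathcal A}$, so that $\omega\ge d$.

Our theorems have explicit constants. Rates in $\tilde O$ notation refer to the scaling $a^2=\Theta(d)$, $m=O(\sqrt d)$ and $\lambda_{\mathcal A},\underline\lambda,\bar\lambda=\Theta(1)$, under which PPM take $\tau=\tilde\Theta(d)$.

### 2.2 Algorithms, Assumptions and Regret Definition

An algorithm receives a Gaussian prior and updates it by Bayes' rule. Its posterior before round $t$ is $\mathcal N(\mu_t,\Sigma_t)$.

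A *$\mathrm{QB}_\tau$ (quasi-Bayesian) algorithm* picks $A_t$ uniformly from $\mathcal A_t$ for $t\le\tau$. It then follows any measurable, possibly randomized rule that depends on the prior and the first $\tau$ rounds only through $(\mu_{\tau+1},\Sigma_{\tau+1})$. This is the property used in the proof of PPM. Let $\nu$ be the law of an exploratory action, and let $f$ be the density of its absolutely continuous part.

**Assumption 1** (smooth component). There are a Lipschitz function $q:\mathbb R^d\to[0,\infty)$ and constants $\lambda>0$, $D\ge d$ such that
$$q\le f\ \text{ a.e.},\qquad \|x\|\,\|\nabla q(x)\|\le Df(x)\ \text{ a.e.},\qquad \int xx^\top q(x)\,dx\succeq\lambda I .$$

This holds for some $\lambda$ and $D$ whenever $f$ is bounded away from zero on some open set, since $q$ can then be a small tent function. No symmetry is needed, and $\nu$ may have atoms.

A *$J$-sample algorithm* has no exploration phase. In each round it draws $J$ independent samples from $\mathcal N(\mu_t,\Sigma_t)$, and it picks $A_t$ by a fixed, possibly randomized function of these samples and $\mathcal A_t$ (cf. Simchowitz et al., 2021). TS has $J=1$. Let $\Gamma(\mu,\Sigma)$ be the value of $\mathbb E[A_tA_t^\top]$ when the posterior is $\mathcal N(\mu,\Sigma)$.

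**Assumption 2** (self-exploration). There is $\gamma>0$ such that, for all $\mu$ and all $0\prec\Sigma\preceq\bar\lambda I$,
$$\Gamma(\mu,\Sigma)\succeq\frac{\gamma\,\Sigma}{\bar\lambda+\|\mu\|^2/d}.$$

**Proposition 1.** *In a PPM environment:*

*(a) Assumption 1 holds with $\lambda=\lambda_{\mathcal A}/5$ and $D=2\omega$.*

*(b) TS satisfies Assumption 2 uniformly in $K$. One can take $\gamma=\lambda_{\mathcal A}/96$ in the ball and radial cases, and $\gamma=\lambda_{\mathcal A}/(6400\,\omega^2)$ in the Gaussian case.*

*(c) If there are $K$ actions and $f$ is log-concave, every $J$-sample algorithm satisfies Assumption 2 with $\gamma=\lambda_{\mathcal A}/(32K^2)$.*

The proof is in Appendix E.

The Bayesian regret is $\mathbb E\sum_{t\le T}(\max_{A\in\mathcal A_t}A^\top\theta-A_t^\top\theta)$, always with $\theta\sim\mathcal N(\mu_*,\Sigma_*)$. We denote it by $R_*$ when the algorithm is given the true prior, and by $\hat R$ when it is given $\mathcal N(\hat\mu,\hat\Sigma)$ with $\hat\Sigma\succ0$. The *relative regret* is $\hat R-R_*$. The part of $R_*$ incurred after round $\tau$ is $R_*^{>\tau}$.

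We measure the prior errors by
$$\varepsilon_m=\|\hat\Sigma^{-1}(\hat\mu-\mu_*)\|,\qquad \varepsilon_s=\|\hat\Sigma^{-1}-\Sigma_*^{-1}\| .$$
If $\hat\Sigma\succeq\underline\lambda I/2$, then $\varepsilon_m\le2\|\hat\mu-\mu_*\|/\underline\lambda$ and $\varepsilon_s\le2\|\hat\Sigma-\Sigma_*\|/\underline\lambda^2$. This covers the hypothesis $\hat\Sigma\succeq\Sigma_*$ of PPM. A random prior that is independent of the instance is handled by conditioning on it.

Throughout, $\delta\in(0,1/3]$ is a free parameter, and
$$L=\ln\frac{3dT}{\delta}\ge2,\qquad \rho=\sqrt{\bar\lambda}\,(\sqrt d+2\sqrt L),\qquad \rho_*=\|\mu_*\|+\rho,\qquad \varepsilon_h=\varepsilon_m+\rho\,\varepsilon_s .$$

## 3 SINGLE INSTANCE REGRET

### 3.1 The Optimal Rate for $\mathrm{QB}_\tau$ Algorithms

**Theorem 1.** *Let Assumption 1 hold and let $16La^2/\lambda\le\tau<T$. Suppose that*
$$k_1:=\frac{1}{\sqrt\tau}\left(\frac{16L\,\varepsilon_h}{\sqrt\lambda}+\frac{36L^{3/2}D\,\varepsilon_s}{\lambda}\right)\le1 .$$
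*Then every $\mathrm{QB}_\tau$ algorithm satisfies*
$$|\hat R-R_*|\le k_1R_*^{>\tau}+28\,a\rho_*T\delta .$$

The last term can be made polynomially small at a logarithmic cost in $k_1$. In a PPM environment, the required $\tau$ has the same order as their choice, with a larger constant, and
$$k_1=\tilde O\!\left(\frac{\varepsilon_m+d\,\varepsilon_s}{\sqrt\tau}\right).$$
At $\tau=\tilde\Theta(d)$, a constant-factor guarantee therefore tolerates errors of order $\sqrt d$ in the mean and $1/\sqrt d$ in the covariance, up to logarithms. PPM require errors of order $1$ and $1/d$. Moreover, any fixed error is tolerated once $\tau$ is large enough.

Assumption 1 cannot simply be dropped from an alignment argument. If $\nu$ is discrete, the Gram matrix takes countably many values. Then, for all but countably many $\hat\Sigma$, the matrix $\Sigma_{\tau+1}$ reveals which prior was used.

**Proof sketch.** Put $\Lambda_t=\Sigma_t^{-1}$ and $g_t=\Lambda_t(\mu_t-\theta)$. For any prior, Bayes' rule reads
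$$\Lambda_{t+1}=\Lambda_t+A_tA_t^\top,\qquad g_{t+1}=g_t+A_t\xi_t. \tag{1}$$
Replacing the true prior by the wrong one translates $(\Lambda_1,g_1)$ by
$$H=\hat\Sigma^{-1}-\Sigma_*^{-1},\qquad h=\hat\Sigma^{-1}(\hat\mu-\mu_*)-H(\theta-\mu_*). \tag{2}$$
The main task is to show that the Gram matrix $V=\sum_{t\le\tau}A_tA_t^\top$ has nearly the same law as $V+H$.

PPM move all the actions at once and bound the Jacobian and the density ratio separately. This loses the cancellation between the two. We let each action absorb a small part of what is left of $H$, with a coefficient that depends only on earlier actions. The costs then form a martingale, and the remainder decays geometrically. A second block of actions absorbs that remainder. The full proof is in Appendix B.

The next result shows that the rate is optimal, even when $\hat\Sigma\succeq\Sigma_*$.

**Theorem 2.** *Take the ball with $a^2=d+2$, so that $\lambda_{\mathcal A}=1$, and the true prior $\mathcal N(0,I)$. Let $\tau\ge d$ and $T\ge9\tau$. Let the wrong prior be either $\mathcal N(\varepsilon_me_1,I)$ with $\varepsilon_m>0$, or $\mathcal N(0,(1-\varepsilon_s)^{-1}I)$ with $0<\varepsilon_s<1$. In each case some $\mathrm{QB}_\tau$ algorithm satisfies*
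$$\hat R-R_*\ge\frac1{34}\min\left\{1,\frac{\varepsilon_m+d\,\varepsilon_s}{\sqrt\tau}\right\}R_0,\qquad\text{where } R_0:=(T-\tau)\,a\,\mathbb E\|\theta\|\ge R_*^{>\tau}.$$

Since $R_0$ is of order $a\rho_*T$ up to logarithms, the additive term of Theorem 1 cannot account for this gap when $\delta$ is small. The proof is in Appendix C.

### 3.2 Removing the Exploration Steps

With $\tau=0$, an arbitrary rule can react discontinuously to its prior, so the class of algorithms must be restricted. The next theorem does not use Assumption 1.

**Theorem 3.** *Let a $J$-sample algorithm satisfy Assumption 2. Put*
$$\beta=\frac{5\rho_*^2}{\gamma d},\qquad G=(1+a^2\bar\lambda)\,d\,\ln\Big(1+\frac{a^2\bar\lambda T}{d}\Big),$$
*and suppose that*
$$k_0:=\frac{8L\,\varepsilon_h}{a}+86L^2\sqrt{J\beta}\,\big(a\,\varepsilon_h+\sqrt G\,\varepsilon_s\big)\le1 .$$
*Then*
$$|\hat R-R_*|\le k_0R_*+8\,a\rho_*T\delta .$$

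By Proposition 1, this applies to unmodified TS in every PPM environment. In the ball and radial cases,
$$k_0=\tilde O(\sqrt d\,\varepsilon_m+d\,\varepsilon_s)$$
for any number of actions. The tolerated covariance error is thus of order $1/d$, which is what PPM obtain *with* forced exploration. In the Gaussian case, $k_0$ has an extra factor of order $\min\{K,d\}$.

**Proof sketch.** We couple the two runs so that they play the same actions in all $T$ rounds. In each round we shift the reward noise to shrink the remaining mean discrepancy along the action just played. The precision discrepancy $H$ is never removed. The cost of coupling the posterior samples in round $t$ is governed by $\Sigma_t$, which Assumption 2 bounds by the second moment of the action. Each round's cost can therefore be charged to progress made in that round: either the mean discrepancy shrinks or $\ln\det\Lambda_t$ grows. Both charges telescope. The full proof is in Appendix D.

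## 4 META ALGORITHMS

Now consider $N$ independent instances of a PPM environment. They share an unknown prior, and $m,\underline\lambda,\bar\lambda$ are known. Each algorithm below spends its first $N_0$ instances collecting the data that its estimator needs. It completes those instances with a prior-free algorithm, whose regret per instance is at most $R_{\rm sing}$.

**$\mathrm{MQB}_\tau$** is Algorithm 2 of PPM, with any $\tau$ allowed by Theorem 1 for $\delta=1/(3NT)$. Its estimator uses as many exploratory rounds as PPM prescribe, which is at most $\tau$.

**$\mathrm{MTS}_0$** runs unmodified TS with an estimated prior. It needs to know the law of the action sets, which is automatic for the ball. From rounds $t=1,2$ of instance $n$ it forms the one-step estimates used in adversarial linear bandits (Dani et al., 2007),
$$Y_{n,t}=\Gamma(\mu_{n,t},\Sigma_{n,t})^{-1}A_{n,t}x_{n,t}.$$
Its first prior is $\mathcal N(0,\bar\lambda I)$. For $n\ge2$ it uses
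$$\hat\mu_n=\Pi_1\Big(\frac1{n-1}\sum_{j<n}Y_{j,1}\Big),\qquad \hat\Sigma_n=\Pi_2\Big(\frac1{n-1}\sum_{j<n}Y_{j,1}Y_{j,2}^\top-\hat\mu_n\hat\mu_n^\top\Big).$$
Here $\Pi_1$ is the projection onto $B_m$, and $\Pi_2$ is the Frobenius projection onto the symmetric matrices with spectrum in $[\underline\lambda,\bar\lambda]$.

## 5 META REGRET

**Corollary 1.** *The relative regret, summed over the $N$ instances, satisfies the following bounds.*

*(a) For $\mathrm{MQB}_\tau$ with a suitable $N_0=\tilde O(d+d^3/\tau)$, it is at most*
$$\tilde O\big(d^{3/2}\sqrt{N/\tau}\big)\,R_*^{>\tau}+N_0R_{\rm sing}+\tilde O(d).$$

*(b) For $\mathrm{MTS}_0$ with a suitable $N_0=\tilde O(\mathrm{poly}(d))$, measured against unmodified TS with the true prior, it is at most*
$$\tilde O(\mathrm{poly}(d))\,\big(\sqrt N\,R_*+R_{\rm sing}+1\big).$$

The proof is in Appendix F. Suppose that $R_*$ and $R_{\rm sing}$ are $\tilde O(d\sqrt T)$, and take $\tau=\tilde\Theta(d)$. Then the leading term in (a) is $\tilde O(d^2\sqrt{NT})$, with $N_0=\tilde O(d^2)$. Theorem 2 of PPM gives $\tilde O(d^{5/2}\sqrt{NT})$, with $N_0=\tilde O(d^3)$. Part (b) keeps the $\sqrt{NT}$ rate against a benchmark that no longer pays for $N\tau$ random actions.

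## 6 RELATED WORK

**Table 1:** Single instance relative regret, omitting the negligible additive terms. TV is the total variation distance between the priors.

| | Algorithms | Forced steps | Needs $\hat\Sigma\succeq\Sigma_*$ | Bound |
|---|---|---|---|---|
| Simchowitz et al. (2021) | Monte Carlo, including TS | none | no | $\tilde O(T^2\cdot\mathrm{TV})$ |
| PPM | all $\mathrm{QB}_\tau$ | $\tau$ | yes | $\tilde O(\varepsilon_m+\tau\varepsilon_s)R_*$ |
| Theorem 1 (tight) | all $\mathrm{QB}_\tau$ | $\tau$ | no | $\tilde O((\varepsilon_m+d\varepsilon_s)/\sqrt\tau)R_*$ |
| Theorem 3 (ball, radial) | TS | none | no | $\tilde O(\sqrt d\,\varepsilon_m+d\varepsilon_s)R_*$ |

The closest work is that of PPM. Aligning means through the reward noise is due to Bastani et al. (2022), and aligning covariances through the actions is due to PPM. Zhou et al. (2025) carry prior alignment to reinforcement learning, keeping both an initialization phase and covariance widening.

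Without forced exploration, Kveton et al. (2021) and Simchowitz et al. (2021) obtain sensitivity bounds that are quadratic in $T$. The latter covers much more general priors and action sets than we do. Cai et al. (2024) bound the regret of misspecified posterior sampling with a misspecification term that is at worst linear in $T$. Basu et al. (2021) bound the total regret of metalearning with a known covariance, and Zhu et al. (2026) sharpen the bound on $R_*$ for TS. These last three results do not bound the difference between two runs by a fraction of $R_*$.

Banerjee et al. (2023) showed that curved action sets force good algorithms to explore. Güçlü et al. (2026) prove an inequality of the form of Assumption 2 for TS on the sphere, so the ball case of Proposition 1(b) is essentially known.

Several of our tools come from other areas. The closeness notion in Appendix A is a variant of approximate differential privacy, where Sheffet (2015) showed that a Wishart matrix hides a small shift. Splitting a smooth component off a law in order to integrate by parts follows Bally and Caramellino (2016). Integration by parts up to a small residual is in the spirit of Hairer and Mattingly (2006). Our residual recursions are Kaczmarz iterations (Strohmer and Vershynin, 2009), and they resemble the decorrelation scheme of Deshpande et al. (2018).

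## 7 CONCLUSIONS

We determined, up to logarithms, the worst-case multiplicative cost of a wrong Gaussian prior for $\mathrm{QB}_\tau$ algorithms. We also showed that TS enjoys a multiplicative guarantee without forced exploration.

Some questions remain. Theorem 2 concerns the whole class, and a particular algorithm may be less sensitive. We do not know the optimal dependence on $d$ in Theorem 3. That theorem does not cover exact IDS, or action sets that violate Assumption 2. We have not optimized the polynomial in Corollary 1(b).

## A CLOSENESS OF LAWS

We use two standard inequalities. The first is Gaussian concentration: for a standard Gaussian vector $\zeta$ and any matrix $M$,
$$\mathbb P\big(\|M\zeta\|>\|M\|_F+2\sqrt L\,\|M\|\big)\le e^{-2L}. \tag{3}$$
In particular, with probability at least $1-e^{-2L}$ we have $\|\theta-\mu_*\|\le\rho$, and hence $\|h\|\le\varepsilon_h$.

The second is the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $W$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a^2$, and $\mathbb EW\succeq sI$, then
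$$\mathbb P(\lambda_{\min}(W)\le s/2)\le d\,e^{-s/(8a^2)}. \tag{4}$$

Call a law $Q$ *$(k,\delta')$-close to $P$* if
$$|\mathbb E_QF-\mathbb E_PF|\le k\,\mathbb E_PF+\delta'\quad\text{for every measurable }F\text{ with values in }[0,1].$$
This property is preserved when the same Markov kernel is applied to both laws.

**Lemma 1** (from laws to regret). *Let $P$ and $Q$ be laws of $(\theta,X)$ under which $\theta\sim\mathcal N(\mu_*,\Sigma_*)$ and $0\le X\le2aT\|\theta\|$. If $Q$ is $(k,\delta')$-close to $P$, then*
$$|\mathbb E_QX-\mathbb E_PX|\le k\,\mathbb E_PX+2a\rho_*T(\delta'+\delta).$$

*Proof.* Let $B=2a\rho_*T$ and apply the definition to $F=\min\{X/B,1\}$. Under either law, Cauchy–Schwarz and (3) give
$$0\le\mathbb E(X-B)_+\le2aT\,\mathbb E\big[\|\theta\|\mathbf 1\{\|\theta\|>\rho_*\}\big]\le2aT\rho_*e^{-L}\le B\delta .\qquad\square$$

Suppose that $P$ and $Q$ generate a path in finitely many steps. We give step $i$ a *cost* $c_i$, which is a function of the path before that step.

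- If the two kernels agree, then $c_i=0$.
- Suppose that $P$ draws $x\sim\mathcal N(\mu,C)$ with $C\succ0$. Suppose also that the kernel of $Q$ has density proportional to $\exp(b^\top y-\frac12y^\top Ey)$ with respect to it, where $y=C^{-1/2}(x-\mu)$ and $E$ is symmetric. Then $c_i=\|b\|^2+\|E\|_F^2$.
- Otherwise $c_i=\infty$.

**Lemma 2** (Gaussian tilts). *Let $v>0$ satisfy $4L\sqrt v\le1$ and $P(\sum_ic_i>v)\le\delta^2$. Then $Q$ is $(8L\sqrt v,3\delta)$-close to $P$.*

*Proof.* Put $\alpha=1/(2\sqrt v)\ge2$, and consider a step of cost $c\le v$. For $|s|\le\alpha$ we have $\|sE\|\le1/2$, and a Gaussian integral gives
$$\psi(s):=\ln\mathbb E\,e^{s(b^\top y-\frac12y^\top Ey+\frac12\operatorname{Tr}E)}=\tfrac{s^2}2b^\top(I+sE)^{-1}b+\tfrac12\operatorname{Tr}\big(sE-\ln(I+sE)\big).$$
Since $0\le x-\ln(1+x)\le x^2$ for $|x|\le1/2$, we get $0\le\psi(s)\le s^2c$. The likelihood ratio $Z_i$ of the step therefore satisfies
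$$\ln\mathbb E_P[Z_i^{\pm\alpha}\mid\text{past}]=\psi(\pm\alpha)\mp\alpha\psi(1)\le2\alpha^2c .$$

Let $i_0$ be the first $i$ with $c_1+\dots+c_i>v$, or $\infty$ if there is none. Let $Q'$ use the kernels of $Q$ before step $i_0$, and those of $P$ from then on. Then $Z=dQ'/dP=\prod_{i<i_0}Z_i$. The products $\prod Z_i^{\pm\alpha}e^{-2\alpha^2c_i}$, stopped before $i_0$, are supermartingales. Hence $\mathbb E_PZ^{\pm\alpha}\le e^{2\alpha^2v}=e^{1/2}$.

It follows that $\mathbb E_PZ^2\le e^{1/2}$, that $\mathbb E_P(Z-1)^2\le1$, and that
$$P(|\ln Z|>4L\sqrt v)\le2e^{1/2}e^{-2L}\le\delta^2 .$$
Off this event, $|Z-1|\le8L\sqrt v$. On it we use Cauchy–Schwarz, and obtain
$$|\mathbb E_{Q'}F-\mathbb E_PF|\le8L\sqrt v\,\mathbb E_PF+\delta .$$
Finally, $Q$ and $Q'$ agree on $\{i_0=\infty\}$. Their total variation distance is thus at most $Q'(i_0<\infty)\le(\mathbb E_PZ^2)^{1/2}\delta\le2\delta$. $\square$

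## B PROOF OF THEOREM 1

We may assume that the two priors differ.

### B.1 Covariance Alignment

**Lemma 3** (shifting a Gram matrix). *Let Assumption 1 hold, and let $16La^2/\lambda\le\tau\le T$. Let $H$ be symmetric, with*
$$\kappa:=\frac{5L^{3/2}D\|H\|}{\lambda\sqrt\tau}\le1 .$$
*Then the law of $V+H$ is $(2\kappa,5\delta)$-close to the law of $V=\sum_{t\le\tau}A_tA_t^\top$.*

*Proof.* Assume $H\ne0$. By approximation in $L^1$ of the sum of the two laws, it suffices to treat smooth, compactly supported $F$ with values in $[0,1]$. Gradients of functions of a symmetric matrix are taken to be symmetric. If the argument of such a function $\Psi$ contains the summand $xx^\top$, then for every matrix $M$,
$$\langle\nabla\Psi,Mxx^\top\rangle=\tfrac12\,(\nabla_x\Psi)^\top Mx. \tag{5}$$

Let $w\in[0,1]$ be the density of $q\,dx$ with respect to $\nu$. Since $q$ is Lipschitz and vanishes outside $B_a$, integration by parts against $q$ produces no boundary terms. Put $n=\lfloor\tau/2\rfloor\ge\tau/3$ and $n'=\tau-n$. Split $V=V'+V''$, where $V'$ is the sum over the first $n$ rounds.

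*Step 1: the second block smooths $F$.* Mark each round $t>n$ independently with probability $w(A_t)$. Let $W$ be the sum of $A_tA_t^\top$ over the marked rounds, so that $\mathbb EW\succeq n'\lambda I$. Put
$$\ell=n'\lambda/4\ge4a^2,\qquad \chi(W)=\min\{1,(\lambda_{\min}(W)/\ell-1)_+\},\qquad \Phi(U)=\mathbb E[\chi(W)F(U+V'')].$$
By (4), $\mathbb P(\chi\ne1)\le de^{-L}\le\delta$. Hence
$$0\le\mathbb EF(U+V'')-\Phi(U)\le\delta. \tag{6}$$

We claim that for every $U$ and every matrix $M$,
$$|\langle\nabla\Phi(U),M\rangle|\le6D\|M\|/\lambda. \tag{7}$$
When $\chi>0$ we can write $M=\sum_{t\text{ marked}}MW^{-1}A_tA_t^\top$. Fix $t$, and condition on the other actions and marks. On the event that $t$ is marked, $x=A_t$ has sub-probability density $q$, and $W=W_0+xx^\top$ with $W_0$ fixed. By (5), round $t$ contributes
$$\tfrac12\int(\nabla_xF)^\top X\,q\,dx=-\tfrac12\int F\operatorname{div}(qX)\,dx,\qquad X(x)=\chi(W)MW^{-1}x,$$
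where $X=0$ if $\chi=0$.

The field $X$ is Lipschitz on $B_a$, and $\|X\|\le\|M\|\|x\|/\ell$. The derivative of $W$ in a unit direction has norm at most $2a$. Differentiating $\chi$, $W^{-1}$ and $x$ in turn, we bound the operator norm of the Jacobian of $X$ by
$$\|M\|\Big(\frac{2a^2}{\ell^2}+\frac{2a^2}{\ell^2}+\frac1\ell\Big)\le\frac{2\|M\|}{\ell}.$$
Therefore $\int|\operatorname{div}(qX)|\le(D+2d)\|M\|/\ell\le3D\|M\|/\ell$. Summing over the $n'$ rounds gives (7).

*Step 2: the first block absorbs almost all of $H$.* Let $\eta=2L/(\lambda n)\le1/a^2$, and define
$$H_0=H,\qquad H_t=H_{t-1}\big(I-\eta\,w(A_t)A_tA_t^\top\big).$$
Each factor is a contraction, so $\|H_t\|\le\|H\|$. Also,
$$\|H_t\|_F^2\le\|H_{t-1}\|_F^2-\eta\,w(A_t)\|H_{t-1}A_t\|^2 .$$
Since $\mathbb E[w(A_t)A_tA_t^\top]\succeq\lambda I$, it follows that
$$\mathbb E\|H_n\|\le(1-\eta\lambda)^{n/2}\|H\|_F\le\sqrt d\,e^{-L}\|H\|. \tag{8}$$

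Let $\varphi(s)=\mathbb E\Phi(V'+sH)$, so that $\varphi'(s)=\mathbb E\langle\nabla\Phi,H\rangle$. Substitute
$$H=H_n+\eta\sum_{t\le n}w(A_t)H_{t-1}A_tA_t^\top .$$
In the $t$-th term, condition on all actions other than $A_t$. This fixes $H_{t-1}$. By (5) and integration by parts,
$$\mathbb E\big[w(A_t)\langle\nabla\Phi,H_{t-1}A_tA_t^\top\rangle\big]=\mathbb E[\Phi\,S_t].$$
Here $S_t$ is the density of the signed measure $-\frac12\operatorname{div}(q(x)H_{t-1}x)\,dx$ with respect to $\nu$, evaluated at $A_t$.

Assumption 1 gives $|S_t|\le\frac12(d+D)\|H\|\le D\|H\|$. A divergence integrates to zero, so $\mathbb E[S_t\mid A_1,\dots,A_{t-1}]=0$. With $S=\eta\sum_{t\le n}S_t$, we have shown that
$$\varphi'(s)=\mathbb E[\Phi\,S]+\mathbb E\langle\nabla\Phi,H_n\rangle. \tag{9}$$

*Step 3: a differential inequality.* We have $2L\,n\,(\eta D\|H\|)^2\le\kappa^2$. The Azuma–Hoeffding inequality therefore gives $\mathbb P(|S|>x)\le2e^{-Lx^2/\kappa^2}$, and so $\mathbb E(|S|-\kappa)_+\le\kappa e^{-L}/L\le\kappa\delta$.

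Since $0\le\Phi\le1$, the first term in (9) is at most $\kappa\varphi(s)+\kappa\delta$ in absolute value. By (7) and (8), the second is at most $6D\sqrt d\,e^{-L}\|H\|/\lambda\le\kappa\delta$. Thus $|\varphi'|\le\kappa(\varphi+2\delta)$, and Grönwall's inequality gives
$$|\varphi(1)-\varphi(0)|\le(e^\kappa-1)(\varphi(0)+2\delta)\le2\kappa\varphi(0)+4\delta .$$
Combining this with (6) proves the lemma. $\square$

### B.2 Mean Alignment

Consider the triple
$$(\theta,U,z)=\big(\theta,\ \Lambda_{\tau+1}-\Sigma_*^{-1},\ g_{\tau+1}-\Sigma_*^{-1}(\mu_*-\theta)\big).$$
We compare three laws for it. In each, $\theta$ and $V$ are first drawn independently. The first two laws follow from (1) and (2).

- Under the true prior, the law $P$ has $U=V$ and $z\sim\mathcal N(0,V)$.
- Under the wrong prior, the law $Q$ has $U=V+H$ and $z\sim\mathcal N(h,V)$.
- The intermediate law $P'$ has $U=V+H$ and $z\sim\mathcal N(0,U_+)$, where $U_+$ is the positive part of $U$.

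The laws $P$ and $P'$ arise from the laws of $V$ and $V+H$ through the same kernel. Since $\kappa\le k_1\le1$, Lemma 3 shows that $P'$ is $(2\kappa,5\delta)$-close to $P$.

The laws $Q$ and $P'$ differ only in the draw of $z$. By (3) and (4), outside an event of probability at most $(d+1)e^{-2L}\le\delta^2$, we have $\lambda_{\min}(V)\ge\lambda\tau/2$ and $\|h\|\le\varepsilon_h$. The condition $k_1\le1$ gives $\varepsilon_s\le\lambda\tau/4$, so $V/2\preceq U\preceq2V$ there. The draw of $z$ is then a Gaussian tilt with
$$b=U^{1/2}V^{-1}h,\qquad E=U^{1/2}V^{-1}U^{1/2}-I .$$
The matrix $E$ has the same eigenvalues as $V^{-1/2}HV^{-1/2}$. The cost of the draw is therefore at most
$$v=\frac{4\varepsilon_h^2}{\lambda\tau}+\frac{4d\,\varepsilon_s^2}{(\lambda\tau)^2}.$$
Put $k'=8L\sqrt v$. Since $D\ge d$, we have $k'+4\kappa\le k_1\le1$. By Lemma 2, $Q$ is $(k',3\delta)$-close to $P'$.

Combining the two comparisons gives
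$$|\mathbb E_QF-\mathbb E_PF|\le k'\big((1+2\kappa)\mathbb E_PF+5\delta\big)+2\kappa\,\mathbb E_PF+8\delta\le k_1\mathbb E_PF+13\delta .$$

The triple determines $(\theta,\mu_{\tau+1},\Sigma_{\tau+1})$. Hence the regret after round $\tau$ is generated from it by the same kernel in both runs. The first $\tau$ rounds have the same expected regret in both runs. Lemma 1 completes the proof. $\square$

## C PROOF OF THEOREM 2

Let $\Delta=\varepsilon_m+d\varepsilon_s$ and $n=\lceil\tau/d\rceil$. After round $\tau$, the algorithm plays each of $ae_1,\dots,ae_d$ exactly $2n$ times. This takes at most $4\tau\le(T-\tau)/2$ rounds and earns zero expected reward. It yields two estimates $\theta^{(i)}=\theta+\zeta_i$, where $\zeta_1,\zeta_2$ are independent $\mathcal N(0,s^2I)$ vectors and $s^2=1/(na^2)\le1/\tau$.

The algorithm then computes a statistic $Y$ and compares it with a threshold $c$, both specified below. If $Y>c$, it plays $0$ until the end. Otherwise it plays $a\theta^{(2)}/\|\theta^{(2)}\|$ until the end.

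*Mean error.* Take $Y=e_1^\top\big(\Lambda_{\tau+1}(\mu_{\tau+1}-\theta^{(1)})+\theta^{(1)}\big)$. By (1), under the true prior this equals
$$Y_0=e_1^\top\Big(\sum_{t\le\tau}A_t\xi_t-V\zeta_1\Big).$$
Since $\mathbb E\|Ve_1\|^2\le\tau(\tau-1+a^2)$, we have $\operatorname{Var}Y_0\le2\tau+d+1\le4\tau$.

*Covariance error.* Take $Y=-\operatorname{Tr}\Lambda_{\tau+1}$. Under the true prior this equals $Y_0=-d-\operatorname{Tr}V$. Since $\|A_t\|^d/a^d$ is uniform on $[0,1]$, we have $\operatorname{Var}\|A_t\|^2=4d/(d+4)$. Again $\operatorname{Var}Y_0\le4\tau$.

In both cases $Y_0$ is independent of $(\theta,\zeta_2)$, and $Y=Y_0+\Delta$ under the wrong prior. By Chebyshev's inequality, $Y_0$ lies in an interval of length $8\sqrt\tau$ with probability at least $3/4$. Cover this interval by at most $9\max\{1,\sqrt\tau/\Delta\}$ half-open intervals of length $\Delta$. One of them, $(c-\Delta,c]$, has probability
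$$p\ge\tfrac1{12}\min\{1,\Delta/\sqrt\tau\}.$$
This defines $c$. The wrong prior raises the probability of playing $0$ by exactly $p$.

The other branch earns an expected reward of $a\,\mathbb E\|\theta\|/\sqrt{1+s^2}\ge a\,\mathbb E\|\theta\|/\sqrt2$ per round, for at least $(T-\tau)/2$ rounds. Thus $\hat R-R_*\ge pR_0/(2\sqrt2)$, and the bound follows from $24\sqrt2<34$. Finally, every round has nonnegative expected reward, so $R_*^{>\tau}\le R_0$. $\square$

## D PROOF OF THEOREM 3

Again we may assume that the two priors differ.

**Lemma 4.** *Let $X_t\ge0$ be $\mathcal F_{t+1}$-measurable. Suppose that $\sum_{t\le T}X_t\le B$, where $B$ is $\mathcal F_1$-measurable. Then $\sum_{t\le T}\mathbb E[X_t\mid\mathcal F_t]\le6LB$ with probability at least $1-e^{-2L}$.*

*Proof.* Condition on $\mathcal F_1$. The case $B=0$ is trivial, so rescale to $B=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E[X_s\mid\mathcal F_s]-X_s)$ is a supermartingale. Markov's inequality gives the bound $2(1+2L)\le6L$. $\square$

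### D.1 The Coupling

Let $P$ be the law of the run with the true prior. It first draws $\theta$. In each round it then draws $\mathcal A_t$, the $J$ samples, $A_t$ and $\xi_t$, in that order. Regard $\Lambda_t,g_t,\mu_t,\Sigma_t$ as functions of this path, computed from the true prior. Define
$$h_1=h,\qquad u_t=A_t^\top h_t/a^2,\qquad h_{t+1}=h_t-u_tA_t .$$
Then $\|h_{t+1}\|^2\le\|h_t\|^2-(A_t^\top h_t)^2/a^2$. So on every path,
$$\sum_t(A_t^\top h_t)^2\le a^2\|h\|^2,\qquad \sum_tu_t^2\le\|h\|^2/a^2. \tag{10}$$

Define a law $Q$ on the same paths by two changes:

- the samples are drawn with precision $\Lambda_t+H$ and mean $\theta+(\Lambda_t+H)^{-1}(g_t+h_t)$;
- the noise is drawn as $\xi_t\sim\mathcal N(u_t,1)$.

The precision is valid because $\Lambda_t+H\succeq\hat\Sigma^{-1}\succ0$. Under $Q$, the variable $\hat\xi_t=\xi_t-u_t$ is standard Gaussian given the past, and
$$g_{t+1}+h_{t+1}=g_t+h_t+A_t\hat\xi_t .$$
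By (1) and (2), $(\Lambda_t+H,g_t+h_t)$ is therefore the state of the run with the wrong prior and noises $\hat\xi_t$. Hence, under $Q$, the parameter $\theta$, the action sets and the actions have exactly their joint law in that run.

We now compute the costs of Lemma 2. The draw of $\xi_t$ costs $u_t^2$. At a sample $\theta+z$, the ratio of the two sampling densities is proportional to $\exp(h_t^\top z-\frac12z^\top Hz)$. Put $\zeta_t=\Sigma_t^{-1/2}(\mu_t-\theta)$ and substitute $z=\Sigma_t^{1/2}(\zeta_t+y)$. Each sample is then a Gaussian tilt with
$$E_t=\Sigma_t^{1/2}H\Sigma_t^{1/2},\qquad b_t=\Sigma_t^{1/2}h_t-E_t\zeta_t .$$
Note that $\|E_t\|_F^2=\operatorname{Tr}(H\Sigma_tH\Sigma_t)\le\|H\Sigma_t\|_F^2\le\varepsilon_s^2\operatorname{Tr}\Sigma_t^2$.

### D.2 Bounding the Total Cost

Lemma 2 requires a bound under $P$ only, where the posterior is correct. In particular, $\zeta_t$ is standard Gaussian given the observations before round $t$.

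Let $\mathcal F_t$ be generated by $\theta$ and the rounds before $t$. Put $\Gamma_t=\Gamma(\mu_t,\Sigma_t)=\mathbb E[A_tA_t^\top\mid\mathcal F_t]$. Since $x\le(1+x)\ln(1+x)$, the elliptical potential argument (Abbasi-Yadkori et al., 2011) gives, on every path,
$$\sum_tA_t^\top\Sigma_tA_t\le(1+a^2\bar\lambda)\sum_t\ln(1+A_t^\top\Sigma_tA_t)=(1+a^2\bar\lambda)\ln\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le G. \tag{11}$$

Apply (3), and apply Lemma 4 to (10) and (11). With probability at least $1-(2T+3)e^{-2L}\ge1-\delta^2$, all of the following hold:

1. $\|\theta-\mu_*\|\le\rho$, and so $\|h\|\le\varepsilon_h$.
2. For every $t\le T$, $\|\mu_t-\theta\|\le\rho$ and $\|E_t\zeta_t\|^2\le9L\|E_t\|_F^2$.
3. $\sum_th_t^\top\Gamma_th_t\le6La^2\|h\|^2$ and $\sum_t\operatorname{Tr}(\Sigma_t\Gamma_t)\le6LG$.

On this event $\|\mu_t\|\le2\rho_*$. Since $\bar\lambda\le\rho_*^2/d$, Assumption 2 gives $\Sigma_t\preceq\beta\Gamma_t$. Therefore
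$$\|b_t\|^2+\|E_t\|_F^2\le2h_t^\top\Sigma_th_t+19L\varepsilon_s^2\operatorname{Tr}\Sigma_t^2\le\beta\big(2h_t^\top\Gamma_th_t+19L\varepsilon_s^2\operatorname{Tr}(\Sigma_t\Gamma_t)\big).$$
Sum over the rounds and the $J$ samples, and add the noise costs from (10). The total cost is at most
$$v=\varepsilon_h^2/a^2+114\,J\beta L^2\,(a^2\varepsilon_h^2+G\varepsilon_s^2).$$
We have $8L\sqrt v\le k_0\le1$. By Lemma 2, $Q$ is $(k_0,3\delta)$-close to $P$, and Lemma 1 gives the theorem. $\square$

## E PROOF OF PROPOSITION 1

In the Gaussian case, write $f\propto\exp(-\frac12x^\top C^{-1}x)$ on $B_a$. A Gaussian with covariance $C$, conditioned on a convex set, has covariance at most $C$ (Brascamp and Lieb, 1976). Hence $C\succeq\lambda_{\mathcal A}I$, and
$$\|\nabla\ln f\|\le a/\lambda_{\mathcal A}\quad\text{inside }B_a. \tag{12}$$
We also use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

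### E.1 Part (a)

*Ball and radial cases.* View $f$ as a function of $r=\|x\|$. For small $\epsilon>0$, put $f_\epsilon(r)=f(\max\{r,\epsilon\})\le f(r)$ and
$$q(r)=d\int_1^\infty f_\epsilon(sr)\,s^{-d-1}\,ds .$$
Then $0\le q\le f_\epsilon$ and $rq'(r)=d\,(q-f_\epsilon)$ almost everywhere, so $r|q'|\le df$. On $[0,\epsilon]$, $q$ is an affine function of $r^d$. Beyond $\epsilon$, its derivative is bounded. So $q$ is Lipschitz. A change of variables gives
$$\int xx^\top q\,dx=\frac d{2d+2}\int xx^\top f_\epsilon\,dx,$$
which is at least $\lambda_{\mathcal A}I/5$ when $\epsilon$ is small.

*Gaussian case.* Put $q=f\cdot(1-\|x\|^d/a^d)$, which is Lipschitz. By (12), $\|x\|\|\nabla q\|\le(\omega+d)f\le2\omega f$. Along the ray through a unit vector $u$, the second moment uses the weight $r^{d+1}f(ru)\,dr$ on $[0,a]$, and $f(ru)$ is nonincreasing in $r$. By association, the average of $(r/a)^d$ under this weight is at most its average under $r^{d+1}dr$, which is $(d+2)/(2d+2)\le3/4$. Hence $\int xx^\top q\,dx\succeq\lambda_{\mathcal A}I/4$.

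### E.2 Part (b)

For a unit vector $u$, let $A$ maximize $u^\top x$ over the action set. We first show that for every unit vector $v$, with $p=u^\top v$,
$$\mathbb E(v^\top A)^2\ge\gamma'\min\{1,dp^2\}. \tag{13}$$
Here $\gamma'=\lambda_{\mathcal A}/2$ in the ball and radial cases, and $\gamma'=\lambda_{\mathcal A}/(132\omega^2)$ in the Gaussian case. For the ball, $A=au$ and (13) is immediate.

With $K$ actions, $A$ has density $Kf(x)\Psi(u^\top x)^{K-1}$, where $\Psi$ is the distribution function of $u^\top x$ under $f$. Since $f$ is even, expectations of even functions of $A$ can be computed under the density $f(x)\psi(|u^\top x|)$, where
$$\psi(y)=\tfrac K2\big(\Psi(y)^{K-1}+(1-\Psi(y))^{K-1}\big).$$
This function is nondecreasing on $y\ge0$. By association, $\alpha:=\mathbb E(u^\top A)^2\ge\lambda_{\mathcal A}$. This settles $d=1$, so assume $d\ge2$.

*Radial case.* Under $f$, the norm and the direction of $x$ are independent. So $\mathbb E_f[\psi(|u^\top x|)\mid\|x\|=r]$ is nondecreasing in $r$, and association gives $\mathbb E\|A\|^2\ge d\lambda_{\mathcal A}$. By symmetry,
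$$\mathbb EAA^\top=\alpha uu^\top+\alpha_\perp(I-uu^\top),\qquad \alpha+(d-1)\alpha_\perp\ge d\lambda_{\mathcal A}.$$
Either $\alpha_\perp\ge\lambda_{\mathcal A}/2$ or $\alpha\ge d\lambda_{\mathcal A}/2$. Each alternative gives (13).

*Gaussian case.* Condition on $y=u^\top A$. Then $A-yu$ has a density $\pi$, proportional to $f(yu+\cdot)$, on the ball of radius $r=\sqrt{a^2-y^2}$ in $u^\perp$. By the divergence theorem and (12), its boundary integral satisfies
$$r\int_{\partial}\pi=\int\operatorname{div}(x\pi)\le d+ra/\lambda_{\mathcal A}.$$
The total variation of $\pi$, extended by zero, is therefore at most $2a/\lambda_{\mathcal A}+d/r\le3\omega/r$. Every one-dimensional marginal density is bounded by half of this.

A density bounded by $M$ has variance at least $1/(12M^2)$. So $m_y:=\mathbb E[(v^\top A)^2\mid y]$ satisfies
$$r^2(1-p^2)\le27\omega^2m_y .$$
Also $|py|\le\sqrt{m_y}+r\sqrt{1-p^2}\le6.2\,\omega\sqrt{m_y}$. Squaring this, adding the two bounds and averaging over $y$ gives
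$$66\,\omega^2\,\mathbb E(v^\top A)^2\ge\alpha p^2+(a^2-\alpha)(1-p^2).$$
The right side is at least $\lambda_{\mathcal A}dp^2/2$ if $\alpha\ge a^2/2$, and at least $\lambda_{\mathcal A}/2$ otherwise. This proves (13).

*From (13) to Assumption 2.* TS uses $u=\tilde\theta/\|\tilde\theta\|$, where $\tilde\theta\sim\mathcal N(\mu,\Sigma)$. Put $s^2=v^\top\Sigma v\le\bar\lambda$. The event $|v^\top\tilde\theta|\ge s/2$ has probability at least $1-1/\sqrt{2\pi}$. The event $\|\tilde\theta\|^2\le3(d\bar\lambda+\|\mu\|^2)$ has probability at least $2/3$. Both hold with probability at least $1/4$, and then
$$\min\{1,dp^2\}\ge\frac{s^2}{12(\bar\lambda+\|\mu\|^2/d)}.$$
So Assumption 2 holds with $\gamma=\gamma'/48$.

### E.3 Part (c)

A log-concave density on $\mathbb R$ with unit variance is bounded by $1$ (Lovász and Vempala, 2007, Lemma 5.5). Fix a unit vector $v$. By a union bound, with probability at least $1/2$, all $K$ actions satisfy $|v^\top x|\ge\sqrt{\lambda_{\mathcal A}}/(4K)$. Hence $\Gamma\succeq\lambda_{\mathcal A}I/(32K^2)$ for any selection rule. The claim follows from $\Sigma\preceq\bar\lambda I$. $\square$

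## F PROOF OF COROLLARY 1

Take $\delta=1/(3NT)$. The additive terms of Theorems 1 and 3 then sum to $\tilde O(d)$ over the instances. The prior used in instance $n$ is independent of that instance. Whatever this prior is, the expected regret of the instance is at most $2aT\,\mathbb E\|\theta\|=O(dT)$.

**Part (a).** Lemma 1 of PPM states the following for their estimator. If $n>10d+4\ln(16dT)$, then with probability at least $1-8/(dnT)$, their estimated mean and widened covariance satisfy
$$\hat\Sigma_n\succeq\Sigma_*,\qquad \|\hat\mu_n-\mu_*\|^2\le\frac{3c\,(d+\ln(dnT))}{n-1},\qquad \|\hat\Sigma_n-\Sigma_*\|^2\le\frac{10^4c^2\,(5d+2\ln(dnT))}{n-1},$$
where $c=\bar\lambda+2/(\lambda_{\mathcal A}d)$.

On this event, $k_1=\tilde O(d^{3/2}/\sqrt{\tau n})$. This is at most $1$ for all $n$ beyond some $N_0=\tilde O(d+d^3/\tau)$. The complementary event costs $O(1/n)$. Now sum the bound of Theorem 1 over $n>N_0$, using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. The first $N_0$ instances contribute at most $N_0R_{\rm sing}$.

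**Part (b).** Given $\theta_n$ and everything before round $t$ of instance $n$, the vector $Y_{n,t}$ has mean $\theta_n$. So, given the earlier instances, $Y_{n,1}$ has mean $\mu_*$ and $Y_{n,1}Y_{n,2}^\top$ has mean $\Sigma_*+\mu_*\mu_*^\top$.

For $t\le2$ we have
$$\Sigma_{n,t}\succeq(\underline\lambda^{-1}+a^2)^{-1}I,\qquad \|\mu_{n,1}\|\le m,\qquad \|\mu_{n,2}\|\le m+a\bar\lambda(|x_{n,1}|+am).$$
Proposition 1(b) then bounds $\Gamma^{-1}$. It follows that every entry of $Y_{n,1}$ and of $Y_{n,1}Y_{n,2}^\top$ has absolute value at most
$$\mathrm{poly}(d)\,\big(1+\|\theta_n\|+|\xi_{n,1}|+|\xi_{n,2}|\big)^4 .$$
Each entry thus has $L^p$ norm at most $\mathrm{poly}(d)\,p^2$.

For martingale differences $X_j$ and $p\ge2$, Burkholder's (1988) inequality gives $\|\sum_jX_j\|_{L^p}\le(p-1)(\sum_j\|X_j\|_{L^p}^2)^{1/2}$. Apply it to each centered entry with $p=2+\ln(2d^2NT)$, and then use Markov's inequality and a union bound. With probability at least $1-1/(NT)$, both empirical averages in Section 4 are within $\tilde O(\mathrm{poly}(d))/\sqrt n$ of their means.

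The projections do not increase the distance to $\mu_*$ or $\Sigma_*$, and they ensure that $\hat\Sigma_n\succeq\underline\lambda I$. Hence $k_0=\tilde O(\mathrm{poly}(d))/\sqrt n$ on this event. This is at most $1$ for all $n$ beyond some $N_0=\tilde O(\mathrm{poly}(d))$.

Now sum the bound of Theorem 3 over $n>N_0$. The failure events add $O(d)$ in total, and the first $N_0$ instances add at most $N_0(R_{\rm sing}+O(d))$. $\square$
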